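\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbb{E}_k}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for stochastic trust-region methods with
Barzilai-Borwein steplengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bellavia, Morini and Yousefi proved four convergence theorems for their
stochastic trust-region method TRishBB. They cover biased and unbiased
gradients, with and without the Polyak-\L{}ojasiewicz condition, and their
proofs rest on two separate case analyses. We derive all four theorems, with
the original hypotheses and constants, from one two-line estimate. It uses only
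that the steplength lies in a fixed interval, together with Young's inequality
with a free weight. One value of the weight gives the biased results and
another gives the unbiased ones. In the unbiased setting the same proof
replaces the factor $16\gamma_1^2/\gamma_2^2-1$ in the asymptotic error by
$\gamma_1/\gamma_2$, where $\gamma_1\ge\gamma_2$ are the parameters of the
trust-region radius.
\end{abstract}

\begin{keyword}
stochastic trust-region methods \sep Barzilai-Borwein steplengths \sep
biased gradients \sep Young's inequality
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec.intro}

Our setting is the minimization of an average of many smooth, possibly
nonconvex, functions,
\begin{equation}\label{eq.problem}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
when only a random estimate $g_k$ of the gradient is available at the iterate
$x_k$. The Trust-Region-ish (TRish) method \cite{CSS,CS} restricts the step to
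a ball whose radius is a piecewise linear function of $\|g_k\|$. Bellavia,
Morini and Yousefi \cite{BMY} combined it with stochastic versions of the
Barzilai-Borwein steplength \cite{BB} and called the result TRishBB. Their main
theoretical result, \cite[Theorems 3.1--3.4]{BMY}, bounds the asymptotic
optimality gap under the Polyak-\L{}ojasiewicz (PL) condition and the average
squared gradient norm in general, for both biased and unbiased $g_k$.

The difficulty is that the steplength depends on $g_k$, so it cannot be taken
out of an expectation. This note proves the four theorems by one short
argument. We compare the step with the longest step the method can take, whose
steplength is deterministic, and we bound the difference before taking
expectations. The proof does not use any of the cited results.

After a discussion of earlier proofs, Section~\ref{sec.alg} recalls the method
and Section~\ref{sec.conv} proves the theorems. Section~\ref{sec.concl}
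contains closing remarks, and two routine verifications are in the appendix.

\paragraph{\textbf{Notations}}
We write $\|\cdot\|$ for the Euclidean norm and $\E$ for total expectation. The
symbol $\Ek$ is the conditional expectation at the start of iteration $k$, when
$x_k$ is known and $g_k$ has not been drawn. Results in cited papers are
numbered as in their arXiv versions.

\subsection{Related works and motivations}

For biased gradients, the proof in \cite[Lemmas 3.1 and 3.2]{BMY} follows
Curtis, Scheinberg and Shi \cite{CSS}. It conditions on three ranges of
$\|g_k\|$, on whether the trust-region constraint is active, and on the sign of
$\nabla f(x_k)^Tg_k$. It then recombines these events and invokes a further
lemma of \cite{CSS}. For unbiased gradients, \cite[Lemma 3.3]{BMY} gives a
different argument, close to that of Curtis and Shi \cite[Lemma 4.4]{CS}, which
needs two lemmas on the quadratic model and a second pass through the three
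ranges. Bellavia, Morini and Rebegoldi \cite[Lemma 2.1]{BMR} simplified the
analysis of first-order TRish by removing the conditioning on the sign. Their
proof still treats the three ranges separately, and it assumes unbiased
gradients.

Two ideas that we use are known. First, Wang and Johansson
\cite[Appendix D.3]{WJ} observed that first-order TRish is a stochastic
gradient method whose steplength stays in a fixed interval. Second, steplengths
that depend on the sample and lie in an interval have been analyzed for
stochastic Armijo and Polyak rules \cite{VML,LVLL}. In particular, the case
$\lambda=\omega=1$ of our Lemma~\ref{lem.key} is the estimate behind
\cite[Theorem 3.8]{LVLL}, and the corresponding bound on the inner product is
displayed in \cite[Eq.~(78)]{ZSG}. Our unbiased results come from combining
these two ideas.

That estimate does not give the biased theorems of \cite{BMY}, as an example in
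Section~\ref{sec.biased} shows. What we add is a free weight $\lambda$, and a
choice of it that gives their constants. A single lemma then replaces both case
analyses of \cite{BMY} and the auxiliary results they rely on.

\section{The Stochastic Trust-Region-ish Algorithm}\label{sec.alg}

Fix $x_0\in\R^n$, $\alpha>0$, $0<\gamma_2\le\gamma_1$ and $\mu_{\min}>0$. At
iteration $k$, TRishBB has a scalar $\mu_k\ge\mu_{\min}$, draws $g_k$, and sets
$x_{k+1}=x_k+p_k$, where $p_k$ solves
\begin{equation}\label{eq.sub}
\min_{\|p\|\le\Delta_k}\ g_k^Tp+\frac{\|p\|^2}{2\mu_k},
\qquad
\Delta_k=\begin{cases}
\alpha\gamma_1\|g_k\| & \text{if } \|g_k\|<1/\gamma_1,\\
\alpha & \text{if } 1/\gamma_1\le\|g_k\|\le1/\gamma_2,\\
\alpha\gamma_2\|g_k\| & \text{if } \|g_k\|>1/\gamma_2.
\end{cases}
\end{equation}
The rule producing $\mu_k$ is arbitrary, so all three variants in \cite{BMY}
are included. The pseudocode in \cite{BMY} also allows an initial value
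$0<\mu_0<\mu_{\min}$. This affects none of the asymptotic bounds, as we check
in the appendix.

We need only one property of the method. Let
\begin{equation}\label{eq.ab}
a=\min\{\mu_{\min},\,\alpha\gamma_2\},\qquad b=\alpha\gamma_1 .
\end{equation}

\begin{lemma}\label{lem.step}
Each step has the form $p_k=-t_kg_k$ with $a\le t_k\le b$.
\end{lemma}

\begin{proof}
If $g_k=0$, then $p_k=0$ and we take $t_k=a$. Otherwise, completing the square
in \eqref{eq.sub} shows that $p_k$ is the projection of $-\mu_kg_k$ onto the
ball of radius $\Delta_k$. Hence $t_k=\min\{\mu_k,\Delta_k/\|g_k\|\}$, and
$\alpha\gamma_2\le\Delta_k/\|g_k\|\le\alpha\gamma_1$ by the definition of
$\Delta_k$.
\end{proof}

\section{Convergence Analysis}\label{sec.conv}

Assumptions \ref{ass.f}--\ref{ass.unbiased} below are those of \cite{BMY}. The
finite-sum form \eqref{eq.problem} is not needed.

\begin{assumption}\label{ass.f}
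The function $f$ is of class $C^1$, $f\ge f_*$ for some $f_*\in\R$, and for
some $L>0$ and all $x,p\in\R^n$,
\[
f(x+p)\le f(x)+\nabla f(x)^Tp+\tfrac L2\|p\|^2 .
\]
\end{assumption}

\begin{assumption}[PL condition]\label{ass.PL}
For some $c>0$ and all $x\in\R^n$, we have $2c\,(f(x)-f_*)\le\|\nabla f(x)\|^2$.
\end{assumption}

The two quantities to be bounded are
\[
\delta_k=\E[f(x_k)]-f_*,\qquad
G_K=\frac1K\sum_{k=0}^{K-1}\E\big[\|\nabla f(x_k)\|^2\big].
\]
The sums in \cite{BMY} run from $0$ or $1$ to $K$. The resulting averages are
at most $\frac{K+1}{K}G_{K+1}$, so a bound on $\limsup G_K$ applies to them as
well.

The conclusions in \cite{BMY} are written with an arrow pointing to a positive
constant. As the proofs there make clear, this means that the quantity has an
upper bound converging to that constant, and we state the theorems in this
form. A literal limit would be false: for $f(x)=x^2/2$, $x_0=0$ and exact
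gradients, $\delta_k$ and $G_K$ vanish identically.

\subsection{Analysis with Biased Gradients}\label{sec.biased}

\begin{assumption}\label{ass.biased}
For some $\omega,M_1,M_2>0$ and all $k$,
\[
\nabla f(x_k)^T\Ek[g_k]\ge\omega\|\nabla f(x_k)\|^2,\qquad
\Ek[\|g_k\|^2]\le M_1+M_2\|\nabla f(x_k)\|^2 .
\]
\end{assumption}

\begin{assumption}\label{ass.mu}
The parameters satisfy $\mu_{\min}\le\alpha\gamma_2$.
\end{assumption}

All the theorems come from the next lemma, which does not require
Assumption~\ref{ass.mu}.

\begin{lemma}\label{lem.key}
Let Assumptions \ref{ass.f} and \ref{ass.biased} hold. For $\lambda>0$ define
\[
A_\lambda=\omega b-\frac{b-a}{2}\Big(\lambda+\frac{M_2}{\lambda}\Big)
-\frac{Lb^2M_2}{2},
\qquad
B_\lambda=\Big(\frac{b-a}{\lambda}+Lb^2\Big)\frac{M_1}{2}.
\]
If $A\le A_\lambda$ and $B\ge B_\lambda$, then for all $k$
\begin{equation}\label{eq.descent}
\Ek[f(x_{k+1})]+A\|\nabla f(x_k)\|^2\le f(x_k)+B .
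\end{equation}
\end{lemma}

\begin{proof}
Put $v=\nabla f(x_k)$. Expanding $\|g_k-\lambda v\|^2\ge0$ gives Young's
inequality $v^Tg_k\le\frac12(\lambda\|v\|^2+\|g_k\|^2/\lambda)$, whose
right-hand side is nonnegative. By Assumption~\ref{ass.f} and
Lemma~\ref{lem.step},
\begin{align*}
f(x_{k+1})-f(x_k)
&\le -b\,v^Tg_k+(b-t_k)\,v^Tg_k+\frac{Lt_k^2}{2}\|g_k\|^2\\
&\le -b\,v^Tg_k+\frac{b-a}{2}\Big(\lambda\|v\|^2+\frac{\|g_k\|^2}{\lambda}\Big)
+\frac{Lb^2}{2}\|g_k\|^2 .
\end{align*}
The last line does not contain $t_k$. By Assumption~\ref{ass.biased}, its
conditional expectation is at most $-A_\lambda\|v\|^2+B_\lambda$.
\end{proof}

The passage from \eqref{eq.descent} to convergence bounds is the usual
telescoping argument, as in \cite[Theorems 4.6 and 4.8]{BCN} and \cite{BMY}.

\begin{lemma}\label{lem.sum}
Let Assumption~\ref{ass.f} hold, and let \eqref{eq.descent} hold for all $k$
with constants $A>0$ and $B\ge0$.
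\begin{itemize}
\item[(i)] If Assumption~\ref{ass.PL} holds and $2cA\le1$, then for all $k\ge1$
\[
\delta_k\le\frac{B}{2cA}+(1-2cA)^k\Big(\delta_0-\frac{B}{2cA}\Big).
\]
\item[(ii)] For all $K\ge1$, $\displaystyle G_K\le\frac BA+\frac{\delta_0}{AK}$.
\end{itemize}
\end{lemma}

The proof is in the appendix. The constants of \cite{BMY} are
$h_1=\frac12\sqrt{M_1}$, $h_2=h_1+\sqrt{M_2}$,
$\rho=\mu_{\min}/(\alpha\gamma_2)$, and
\[
\theta_1=\tfrac12\omega\gamma_1-h_2(\gamma_1-\rho\gamma_2),\qquad
\theta_2=h_1(\alpha\gamma_1-\mu_{\min})+\tfrac12LM_1\alpha^2\gamma_1^2 .
\]
It is assumed there that $\gamma_1/\gamma_2<\rho h_2/(h_2-\omega/2)$ whenever
$h_2>\omega/2$. Since $\theta_1=\rho h_2\gamma_2-(h_2-\omega/2)\gamma_1$, this
says exactly that $\theta_1>0$.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{BMY}}]\label{th.biased}
Let Assumptions \ref{ass.f}, \ref{ass.biased} and \ref{ass.mu} hold, with
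$\theta_1>0$ and $\alpha\le\omega/(\gamma_1LM_2)$.
\begin{itemize}
\item[(i)] If Assumption~\ref{ass.PL} holds and $\alpha\le1/(2c\theta_1)$, then
\[
\delta_k\le\frac{\theta_2}{2c\alpha\theta_1}
+(1-2c\alpha\theta_1)^k\Big(\delta_0-\frac{\theta_2}{2c\alpha\theta_1}\Big)
\xrightarrow{k\to\infty}\frac{\theta_2}{2c\alpha\theta_1}.
\]
\item[(ii)] For general $f$,
\[
G_K\le\frac{\theta_2}{\alpha\theta_1}+\frac{\delta_0}{\alpha\theta_1K}
\xrightarrow{K\to\infty}\frac{\theta_2}{\alpha\theta_1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $\lambda=\sqrt{M_1}+\sqrt{M_2}$. From $M_i/\lambda\le\sqrt{M_i}$ we get
$M_1/(2\lambda)\le h_1$ and $\frac12(\lambda+M_2/\lambda)\le h_2$. The
hypotheses give $a=\mu_{\min}=\rho\alpha\gamma_2$ and $LbM_2\le\omega$. Hence
\[
A_\lambda\ge\tfrac12\omega b-h_2(b-a)=\alpha\theta_1,\qquad
B_\lambda\le h_1(b-a)+\tfrac12Lb^2M_1=\theta_2 .
\]
Apply Lemmas \ref{lem.key} and \ref{lem.sum} with $A=\alpha\theta_1$ and
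$B=\theta_2$.
\end{proof}

The weight cannot be fixed at $\lambda=1$ in this proof. For example, let
$\omega=1$, $M_1=4$, $M_2=100$ and $a=24b/25$. Then $h_2=11$ and
$\alpha\theta_1=3b/50>0$, so the theorem applies for small $\alpha$. But
$A_1<b-101b/50<0$, so the unweighted estimate gives no descent.

\subsection{Analysis with Unbiased Gradients}

\begin{assumption}\label{ass.unbiased}
For some $M_g>0$ and all $k$,
\[
\Ek[g_k]=\nabla f(x_k),\qquad \Ek[\|g_k-\nabla f(x_k)\|^2]\le M_g .
\]
\end{assumption}

Here neither Assumption~\ref{ass.mu} nor a bound on $\gamma_1/\gamma_2$ is
imposed. Let $\theta_3=\gamma_1^2/\gamma_2-\gamma_2/16$.

\begin{theorem}[{\cite[Theorems 3.3 and 3.4]{BMY}}]\label{th.unbiased}
Let Assumptions \ref{ass.f} and \ref{ass.unbiased} hold, with
\begin{equation}\label{eq.par}
\alpha\le\frac{\gamma_2}{8\gamma_1^2L},\qquad
\mu_{\min}\ge\frac45\alpha\gamma_1 .
\end{equation}
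\begin{itemize}
\item[(i)] If Assumption~\ref{ass.PL} holds and $\alpha<8/(c\gamma_2)$, then
\[
\delta_k\le\frac{8\theta_3M_g}{c\gamma_2}
+\Big(1-\frac{c\alpha\gamma_2}{8}\Big)^k
\Big(\delta_0-\frac{8\theta_3M_g}{c\gamma_2}\Big)
\xrightarrow{k\to\infty}\frac{8\theta_3M_g}{c\gamma_2}.
\]
\item[(ii)] For general $f$,
\[
G_K\le\Big(\frac{16\gamma_1^2}{\gamma_2^2}-1\Big)M_g
+\frac{16\,\delta_0}{\alpha\gamma_2K}
\xrightarrow{K\to\infty}\Big(\frac{16\gamma_1^2}{\gamma_2^2}-1\Big)M_g .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $\Ek[\|g_k\|^2]=\|\nabla f(x_k)\|^2+\Ek[\|g_k-\nabla f(x_k)\|^2]$,
Assumption~\ref{ass.biased} holds with $\omega=M_2=1$ and $M_1=M_g$. By
\eqref{eq.ab} and \eqref{eq.par}, $a\ge\frac45\alpha\gamma_2$ and
$Lb^2\le\frac18\alpha\gamma_2\le a$. Taking $\lambda=1$, we obtain
\begin{equation}\label{eq.AB}
A_1=a-\tfrac12Lb^2\ge\tfrac12\alpha\gamma_2,\qquad
B_1=\tfrac12(b-a+Lb^2)M_g\le\tfrac12\alpha\gamma_1M_g .
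\end{equation}
As $\theta_3\ge\frac{15}{16}\gamma_1$, Lemmas \ref{lem.key} and \ref{lem.sum}
apply with $A=\alpha\gamma_2/16$ and $B=\alpha\theta_3M_g$.
\end{proof}

This completes the proof of the four theorems of \cite{BMY}. The last step
weakened \eqref{eq.AB} only to match the original constants. Without that loss,
both limits in Theorem~\ref{th.unbiased} decrease by a factor of at least
$15\gamma_1/\gamma_2$.

\begin{corollary}\label{cor.better}
Let Assumptions \ref{ass.f} and \ref{ass.unbiased} and condition \eqref{eq.par}
hold. Then $\limsup_K G_K\le\gamma_1M_g/\gamma_2$. If Assumption~\ref{ass.PL}
also holds, then $\limsup_k\delta_k\le\gamma_1M_g/(2c\gamma_2)$.
\end{corollary}

\begin{proof}
By \eqref{eq.AB}, we may take $A=\alpha\gamma_2/2$ and $B=\alpha\gamma_1M_g/2$
in Lemmas \ref{lem.key} and \ref{lem.sum}. It remains to check that $2cA\le1$
under the PL condition. Assumption~\ref{ass.f} with $p=-\nabla f(x)/L$ gives
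$\|\nabla f(x)\|^2\le2L(f(x)-f_*)$. So either $f\equiv f_*$ and the claim is
trivial, or $c\le L$ and $2cA\le L\alpha\gamma_2\le1/8$.
\end{proof}

\section{Conclusion}\label{sec.concl}

The convergence theorems for TRishBB follow from the bounds $a\le t_k\le b$ and
one application of Young's inequality. The biased and unbiased analyses differ
only in the weight, which is $\sqrt{M_1}+\sqrt{M_2}$ in the first and $1$ in
the second. We do not claim that the resulting constants are optimal.

Lemma~\ref{lem.key} also holds for steps $p_k=-T_kg_k$ with $T_k$ a random
symmetric matrix whose eigenvalues lie in $[a,b]$, because then
$v^T(bI-T_k)g_k\le(b-a)\|v\|\|g_k\|$ and $\|T_kg_k\|\le b\|g_k\|$. This may be
useful for the diagonal Barzilai-Borwein rules that \cite{BMY} proposes for
future study.

\appendix

\section{Proofs from Section \ref{sec.conv}}

\subsection*{Proof of Lemma \ref{lem.sum}}

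Subtract $f_*$ from both sides of \eqref{eq.descent}. All terms are then
nonnegative, and taking total expectations gives
\begin{equation}\label{eq.rec}
\delta_{k+1}+A\,\E[\|\nabla f(x_k)\|^2]\le\delta_k+B .
\end{equation}
Since $\delta_0<\infty$, all these expectations are finite by induction. Under
Assumption~\ref{ass.PL} we have $\E[\|\nabla f(x_k)\|^2]\ge2c\delta_k$, so
\[
\delta_{k+1}-\frac{B}{2cA}\le(1-2cA)\Big(\delta_k-\frac{B}{2cA}\Big).
\]
As $1-2cA\ge0$, iterating gives (i). Summing \eqref{eq.rec} over
$k=0,\dots,K-1$ and using $\delta_K\ge0$ gives (ii). \qed

\subsection*{The case $0<\mu_0<\mu_{\min}$}

We still have $p_0=-t_0g_0$ with $0\le t_0\le b$. The proof of
Lemma~\ref{lem.key} therefore applies at $k=0$ with $a$ replaced by $0$, and
shows that $\delta_1<\infty$. For $k\ge1$, inequality \eqref{eq.descent} holds
with the constants used above. The proof of Lemma~\ref{lem.sum} needs only a
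finite initial gap, so it applies to the sequence $(x_k)_{k\ge1}$. Hence all
the bounds on $\limsup\delta_k$ and $\limsup G_K$ are unchanged.

\end{document}
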